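# A Short Proof of the Vine Approximation Theorem for Continuous Positive Densities

Claude

*Autonomous unpublished manuscript*

Vines let a risk analyst assemble a joint distribution from bivariate copulas. Bedford, Daneshkhah, and Wilson showed that any continuous, strictly positive copula density on the closed unit cube can be approximated uniformly on any regular vine. All the conditional copulas can be taken from one finite-parameter family of minimum information copulas, provided the parameters may vary with the conditioning variables. This article gives a short, self-contained proof under the same assumptions. One application of the Weierstrass theorem replaces the compactness theorems for families of conditional densities. A monotone iteration between two constants replaces the theory of contractions in Hilbert's projective metric, and yields the approximating copulas together with their error bound. The parameters can be chosen to be polynomials in the conditioning variables.

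**KEY WORDS:** Approximation; copula; information; monotone iteration; vine

## 1. INTRODUCTION

A risk model with several uncertain inputs needs a description of how they depend on each other. The vine construction of Joe⁽¹⁾ and of Bedford and Cooke⁽²,³⁾ reduces this task to choosing bivariate conditional copulas. In practice these come from a family with finitely many parameters, so one would like to know what that restriction costs.

Bedford, Daneshkhah, and Wilson⁽⁴⁾ showed that, for a continuous and strictly positive density on $[0,1]^n$, the error can be made uniformly small by using minimum information copulas with enough constraints. (See Ref. 5 for an earlier version and Ref. 6 for particular choices of constraint functions.) Their proof has three stages:

1. The Arzelà–Ascoli theorem and a subsequence argument show that the conditional marginals, bivariate densities, copula densities, and log copula densities form relatively compact sets. An open cover then gives one finite-dimensional space that approximates all the logarithms.
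2. The approximations are reweighted to have uniform marginals. The weights exist by the theory of Nussbaum⁽⁷⁾ and Borwein *et al.*⁽⁸⁾ They are controlled through a contraction in Hilbert's projective metric and the behavior of its rate under perturbation.
3. The vine density formula is invoked to pass to $n$ dimensions.

The purpose of this article is to prove the same theorem with much less. In the first stage, we regard a conditional copula density as a single continuous function of its arguments and its conditioning variables, and approximate that function by a polynomial. In the second, we change one term in the equations for the weights. The new equations define an order-preserving map that keeps functions between $1-\eta$ and $1+\eta$, so the argument that constructs the weights also bounds them. The third stage is a short induction, which we write out. Beyond the standard labeling of a regular vine, we use only the Weierstrass theorem and elementary facts about continuity and integration. In particular, we assume no theorem on the existence or stability of the weights.

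The second stage draws on older ideas. Monotone iteration for these equations, combined with an identity for the total mass, is due to Fortet;⁽⁹⁾ see the accounts by Essid and Pavon⁽¹⁰⁾ and Léonard.⁽¹¹⁾ Fortet treats far more general kernels, truncates the iterates, and must then show that their limit does not vanish. We avoid both steps by splitting a positive constant off the kernel, as in Doeblin's treatment of Markov chains.⁽¹²⁾

The existence of the weights is classical,⁽⁹,¹³,¹⁴⁾ and their stability has also been studied. For matrices, Sinkhorn⁽¹⁵⁾ proved that the reweighted matrix depends continuously on the original. The closest estimates we know to our Lemma 1 are also for matrices. Landa⁽¹⁶⁾ (lemma 9) bounds weights already known to exist, and Duan *et al.*⁽¹⁷⁾ (theorem 2.5) use linearization and Banach's fixed point theorem. For kernels, Deligiannidis *et al.*⁽¹⁸⁾ obtain stability with respect to the marginals through Hilbert's metric.

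## 2. CONDITIONAL COPULAS AND VINE CONSTRUCTIONS

Throughout, $f$ is a continuous, strictly positive probability density on $[0,1]^n$, $n\ge2$. It is a *copula density* if its univariate marginals are uniform, although we shall not need this. Integrals without limits run over $[0,1]$ in each variable integrated. The norm $\|\cdot\|$ is the supremum over all arguments, including conditioning variables.

### 2.1. Conditional Copulas as Continuous Functions

For $D\subset\{1,\dots,n\}$, let $f_D$ be the marginal density of $z=x_D$, with $f_\emptyset=1$. We abbreviate $\{i\}\cup D$ to $iD$. A *label* $e=(i,j\mid D)$ consists of $D$ and two distinct indices $i,j\notin D$. There are finitely many labels. The conditional distribution functions are

$$
F_{i|D}(x_i\mid z)=\frac{1}{f_D(z)}\int_0^{x_i}f_{iD}(t,z)\,dt, \tag{1}
$$

and the conditional copula density $c_e(u,v\mid z)$ is defined by

$$
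f_{ijD}=\frac{f_{iD}\,f_{jD}}{f_D}\;c_e(F_{i|D},F_{j|D}\mid z). \tag{2}
$$

The function in Equation (1) is jointly continuous and increases strictly from 0 to 1 in $x_i$. Hence $(x_i,x_j,z)\mapsto(F_{i|D},F_{j|D},z)$ is a continuous bijection of a compact cube onto itself, and so has a continuous inverse. By Equation (2), **$c_e$ is a continuous, strictly positive function of $(u,v,z)$ on a closed cube.** In particular, it is uniformly continuous and bounded away from zero.

### 2.2. Regular Vines

A *regular vine* is a sequence of $n-1$ trees. The first has nodes $1,\dots,n$. The nodes of each later tree are the edges of the preceding one, and two of them may be joined only if they share a node in that preceding tree.

Give node $i$ the variable set $\{i\}$, and give each edge the union of the sets of its two nodes. In the standard labeling,⁽²,³⁾ each edge joins nodes with sets $iD$ and $jD$ and is labeled $(i,j\mid D)$. Here $D$ is empty in the first tree and is otherwise the set of the shared node. The last edge involves all $n$ variables.

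Suppose each edge carries a continuous positive function $q_e(u,v\mid z)$ that is a copula density for every $z$. The *vine density* $g=g_{1\dots n}$, with marginals $f_i$ and conditional copulas $q_e$, is built tree by tree from $g_\emptyset=1$, $g_i=f_i$, and

$$
g_{ijD}=\frac{g_{iD}\,g_{jD}}{g_D}\;q_e(G_{i|D},G_{j|D}\mid z), \tag{3}
$$

where $G_{i|D}$ is computed from $g_{iD}$ and $g_D$ as in Equation (1).

To see that this is consistent, suppose $g_{iD}$ and $g_{jD}$ have the common marginal $g_D$. The substitution $u=G_{i|D}$ shows that integrating Equation (3) over $x_i$ gives $g_{jD}$. Likewise, integrating over $x_j$ gives $g_{iD}$. Each edge density therefore has its two node densities as marginals, which is the condition needed in the next tree. Thus $g$ is a continuous positive density with the same univariate marginals as $f$. Multiplying out the recursion gives the usual product formula.⁽²⁾

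## 3. BIVARIATE MINIMUM INFORMATION COPULAS

Fix a sequence $h_1,h_2,\dots$ whose linear span is dense in $C([0,1]^2)$, for example the monomials $1,u,v,uv,\dots$. Linear independence is not required. Let $\mathcal F_k$ be the family of copula densities of the form

$$
q(u,v)=d^{(1)}(u)\,d^{(2)}(v)\,e^{H(u,v)},\qquad H=\sum_{l=1}^k\lambda_lh_l, \tag{4}
$$

with $d^{(1)},d^{(2)}$ continuous and positive. These are the minimum information copulas of Ref. 4.

We recall the standard reason for the name.⁽¹⁹,²⁰⁾ The relative information $I(p\mid q)=\int p\ln(p/q)$ is nonnegative, and vanishes only when $p=q$ almost everywhere. Write $I(p)=I(p\mid1)$. The functions $\ln d^{(1)}(u)$ and $\ln d^{(2)}(v)$ have the same expectations under all copulas, so every copula density $p$ satisfies

$$
I(p)-I(q)=I(p\mid q)+\iint(p-q)H\,du\,dv. \tag{5}
$$

Hence $q$ is the unique copula of least information among those sharing its expected values of $h_1,\dots,h_k$. If $p$ also has the form (4) with the same $H$, then exchanging $p$ and $q$ in Equation (5) and adding gives $I(p\mid q)+I(q\mid p)=0$. So a member of $\mathcal F_k$ is determined by its $k$ parameters $\lambda_l$, and also by its $k$ expected values.

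## 4. APPROXIMATING THE CONDITIONAL COPULAS

### 4.1. One Finite Basis for All Conditioning Values

Let $\epsilon>0$. By Section 2.1, $\ln c_e$ is continuous on a closed cube. The Weierstrass theorem gives a polynomial at distance less than $\epsilon/2$ from it, which we write as

$$
\sum_{s=1}^N M_s(z)\,p_s(u,v),
$$

with each $M_s$ a monomial, so that $0\le M_s\le1$. Replace each $p_s$ by a finite linear combination of the $h_l$ within $\epsilon/(2N)$ of it. The sum changes by at most $\epsilon/2$. There are finitely many labels, so only finitely many $h_l$ are used in all. Collecting their coefficients proves the following.

**THEOREM 1.** *For every $\epsilon>0$ there are an integer $k$ and polynomials $\lambda_{e,l}(z)$ such that, for every label $e$,*

$$
\Big\|\ln c_e-\sum_{l=1}^k\lambda_{e,l}(z)\,h_l(u,v)\Big\|<\epsilon. \tag{6}
$$

This contains theorem 4 of Ref. 4. The same argument applies to $c_e$ in place of $\ln c_e$.

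### 4.2. Restoring Uniform Marginals

The exponential of the sum in Equation (6) has marginals that are nearly uniform. The next result makes them exactly uniform, using weights close to 1.

**LEMMA 1.** *Let $m>0$ and $0<\eta<1$. Let $A(u,v,z)\ge m$ be continuous on a closed unit cube, and suppose that $\int A\,du$ and $\int A\,dv$ everywhere differ from 1 by at most $m\eta/4$. Then there are continuous functions $a(u,z)$ and $b(v,z)$, with values in $[1-\eta,1+\eta]$, such that $aA/b$ is a copula density for every $z$.*

*Proof.* See Appendix A. □

The idea is as follows. Uniform marginals require $1/a=\int(A/b)\,dv$ and $b=\int Aa\,du$. We replace the second equation by

$$
b=m+\int(A-m)\,a\,du .
$$

The right-hand side still increases with $a$, but it now pulls constants toward 1: it sends $a=t$ to approximately $m+(1-m)t$. This traps the iteration between $1-\eta$ and $1+\eta$. Computing the total mass shows that any solution of the altered equations has $\int a\,du=1$, and so solves the original ones.

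## 5. CONSTRUCTING THE MULTIVARIATE APPROXIMATION

### 5.1. The Approximation Theorem

We can now prove the full result.

**THEOREM 2.** *Let $f$ be a continuous, strictly positive density on $[0,1]^n$, and let $h_1,h_2,\dots$ have dense span in $C([0,1]^2)$. For every $\epsilon>0$ there are an integer $k$ and polynomials $\lambda_{e,1},\dots,\lambda_{e,k}$, satisfying Equation (6), with the following properties.*

*(i) For every label $e$ and every $z$, the family $\mathcal F_k$ has a member $q_e(\cdot,\cdot\mid z)$ with parameters $\lambda_{e,l}(z)$. The function $q_e$ is continuous in $(u,v,z)$, and $\|q_e-c_e\|<\epsilon$.*

*(ii) For every regular vine on $n$ variables, the vine density $g$ with marginals $f_i$ and conditional copulas $q_e$ satisfies*

$$
\|g-f\|<\epsilon,\qquad I(g\mid f)<\epsilon,\qquad |I(g)-I(f)|<\epsilon .
$$

*Proof.* Choose $m>0$ with $c_e\ge2m$ for every label. Let $0<\eta<1$. Since the exponential is uniformly continuous on bounded intervals, Theorem 1 gives $k$ and polynomials, depending on $\eta$, such that

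$$
A_e=\exp\Big(\sum_{l=1}^k\lambda_{e,l}h_l\Big)\quad\text{satisfies}\quad\|A_e-c_e\|\le m\eta/4
$$

for every $e$. Then $A_e\ge m$, and therefore $\|\ln A_e-\ln c_e\|\le\eta/4$. As $c_e$ has uniform marginals, $A_e$ meets the hypotheses of Lemma 1. We obtain a continuous function $q_e=a_eA_e/b_e$ that belongs to $\mathcal F_k$ for every $z$, with

$$
\|q_e-c_e\|\le\frac{2\eta}{1-\eta}\,\big(\|c_e\|+m\big)+\frac{m\eta}{4}. \tag{7}
$$

Now fix a regular vine and let $\eta\to0$. We show, tree by tree, that $g_U\to f_U$ uniformly for every variable set $U$ of the vine. For the empty set and for single variables, $g_U=f_U$.

Take an edge $e=(i,j\mid D)$ and suppose the claim holds for $D$, $iD$, and $jD$. Since $f_D$ is bounded away from zero, Equation (1) gives $G_{i|D}\to F_{i|D}$ and $G_{j|D}\to F_{j|D}$ uniformly. Moreover,

$$
\begin{aligned}
&\big|q_e(G_{i|D},G_{j|D}\mid z)-c_e(F_{i|D},F_{j|D}\mid z)\big|\\
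&\qquad\le\|q_e-c_e\|+\big|c_e(G_{i|D},G_{j|D}\mid z)-c_e(F_{i|D},F_{j|D}\mid z)\big| .
\end{aligned}
$$

This tends to zero uniformly, by Equation (7) and the uniform continuity of $c_e$. Comparing Equations (2) and (3) gives $g_{ijD}\to f_{ijD}$ uniformly, which completes the induction.

At the last edge we obtain $\|g-f\|\to0$. Since $f$ is bounded above and away from zero, $g\ln(g/f)\to0$ and $g\ln g\to f\ln f$ uniformly as well. There are finitely many labels and finitely many regular vines, so one sufficiently small $\eta$ gives all the assertions. □

### 5.2. Discussion

#### 5.2.1. Relation to Earlier Arguments

The proof never uses compactness of a set of functions. The compactness of the set of conditional copulas, which is the key step in Ref. 4, follows at once if it is wanted. By Section 2.1, the map $z\mapsto c_e(\cdot,\cdot\mid z)$ is continuous from a cube into $C([0,1]^2)$, so its image is compact.

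Lemma 1 concerns only kernels whose marginals are already nearly uniform. These are the only kernels that the approximation produces, so the general reweighting theory is not needed. Propagating errors tree by tree is a familiar device in vine estimation; see, for example, Nagler and Czado.⁽²¹⁾

#### 5.2.2. Choice of Parameters

As in Ref. 4, the number $k$ depends on $f$, on $\epsilon$, and on the sequence $h_l$, and the theorem asserts that suitable parameters exist. Neither proof shows uniform convergence of the copulas obtained by matching the expected values of $c_e$ exactly.

Such matching is, however, at least as good in the sense of information. Fix $e$ and $z$, and suppose that $q^*\in\mathcal F_k$ gives $h_1,\dots,h_k$ the same expectations as $c_e$ does. By Equation (4), $\ln(q^*/q_e)$ then has the same expectation under $c_e$ and $q^*$, so

$$
I(c_e\mid q_e)-I(c_e\mid q^*)=I(q^*\mid q_e)\ge0 .
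$$

## 6. CONCLUSION

For continuous, strictly positive densities on the closed unit cube, the approximation theorem of Bedford, Daneshkhah, and Wilson follows from a polynomial approximation, a monotone iteration, and an induction over the trees. For a given density and tolerance, one family $\mathcal F_k$ serves every conditioning value and every regular vine. Because the parameters are polynomials in the conditioning variables, the copula of the approximating distribution is specified by finitely many real numbers.

## APPENDIX A

### Proof of Lemma 1

Put $\delta=m\eta/4$. Let $K$ be the set of Borel functions $a(u,z)$ with values in $[1-\eta,1+\eta]$. Suppressing $z$, define for $a\in K$

$$
Sa(v)=m+\int\big(A(u,v)-m\big)\,a(u)\,du,\qquad
Ta(u)=\left(\int\frac{A(u,v)}{Sa(v)}\,dv\right)^{-1}.
$$

Since $A\ge m$, we have $Sa\ge m>0$, and both $S$ and $T$ preserve pointwise order.

*Step 1: $T$ maps $K$ into itself.* For a constant $t$ we have $St=t\int A\,du+m(1-t)$. Comparing $a\in K$ with the constants $1\pm\eta$, and using $m\eta=4\delta$ and $\eta<1$, gives

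$$
\begin{aligned}
Sa&\le(1+\eta)(1+\delta)-4\delta\le(1+\eta)(1-\delta),\\
Sa&\ge(1-\eta)(1-\delta)+4\delta\ge(1-\eta)(1+\delta).
\end{aligned}
$$

In particular, $Sa$ takes values in $[1-\eta,1+\eta]$. Combining the two bounds with $1-\delta\le\int A\,dv\le1+\delta$ gives $1-\eta\le Ta\le1+\eta$.

*Step 2: Every fixed point gives a copula.* Suppose $a=Ta\in K$. Put $b=Sa$ and $q=aA/b$, and fix $z$. The definitions of $T$ and $S$ give

$$
\int q\,dv=1,\qquad \int q\,du=1+\frac{m}{b(v)}\Big(\int a\,du-1\Big).
$$

By the first identity, $q$ has total mass 1. Integrating the second over $v$ therefore forces $\int a\,du=1$. Hence both marginals of $q$ are uniform.

*Step 3: There is a continuous fixed point.* By Step 1 and order preservation, the iterates under $T$ of the constant $1-\eta$ increase, and those of $1+\eta$ decrease. By bounded convergence, their pointwise limits $a_-\le a_+$ are fixed points in $K$.

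For each $z$, both limits have integral 1 by Step 2, so they agree for almost every $u$. Consequently $a_-=Ta_-=Ta_+=a_+$ everywhere. All the iterates are continuous in $(u,z)$, so this common limit $a$ is both an increasing and a decreasing limit of continuous functions. It is thus lower and upper semicontinuous, and hence continuous. Then $b=Sa$ is continuous too. □
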